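# THE ERROR FLOOR IN FITTING INCOHERENT SPARSE DICTIONARIES TO 1-BIT DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that each column of an $m\times n$ matrix combines $k$ of the $p$ atoms of an unknown dictionary, and that one noisy bit is observed per entry. The minimax per-element squared error for the matrix is known to be $p/n+k/m$, up to logarithms. We ask how well the union of subspaces itself can be fitted. We assume known noise with a positive density and a meromorphic distribution function (for example, Gaussian or logistic), bounded amplitudes, an incoherent dictionary, nonzero coefficients bounded away from zero, and $m\gtrsim k^2\log(mp)$. For $k\ge2$ and $n\ge mpk$, the minimax fitting error is then

$$\sqrt{pk/(mn)}+e^{-\Theta(m/k)},$$

with the first term determined up to logarithmic factors. The second term is a floor that no number of columns can remove. The constants in its exponent are independent of all four dimensions.

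***Index Terms***— Sparse dictionary learning, 1-bit quantization, minimax lower bounds, incidental parameters

## 1. INTRODUCTION

We study the task of fitting a union of $k$-dimensional subspaces to the columns of a matrix $X^*=D^*A^*$, given one noisy bit per entry. Here $D^*$ is an $m\times p$ dictionary, and each of the $n$ columns of $A^*$ has $k$ nonzero entries. Haupt, Sidiropoulos and Giannakis [1] approached this task by estimating $X^*$. Their penalized maximum likelihood estimate $\widehat X=\widehat D\widehat A$ has per-element squared error of order

$$\Big(\frac pn+\frac km\Big)\log(mn).\tag{1}$$

The same bound therefore controls the distance from the true columns to the subspaces spanned by the learned atoms.

For the matrix, the term $k/m$ is unavoidable, since each column brings $k$ new unknowns and only $m$ bits. The subspaces, however, are shared by all columns. With unquantized Gaussian data and $p=k$, principal component analysis fits them with vanishing error as $n\to\infty$, for any fixed $m$. How far can the term $k/m$ be reduced when the data are bits?

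We show that it can be reduced to $e^{-\Theta(m/k)}$ in the limit $n\to\infty$, and no further. This holds for Gaussian, logistic and other meromorphic noise laws, when amplitudes are bounded, the dictionary is incoherent, nonzero coefficients are bounded below, and $m\gtrsim k^2\log(mp)$. For $k\ge2$ and $n\ge mpk$ we also determine, up to logarithms, the rate at which this floor is approached. It is the geometric mean of $p/n$ and $k/m$.

The bound (1) was extended to missing data in [2], and Sambasivan and Haupt [3] showed that it is optimal for the matrix up to logarithms. Related matrix bounds appear in [4, 5], and lower bounds for dictionaries under unquantized observations appear in [6]. These results neither give a floor for the subspaces nor improve on (1) for fitting them.

The coefficients are incidental parameters in the sense of [7], and the closest phenomena occur in binary panel models. There, common parameters can fail to be identified from short panels [8, 9], and rates of shrinkage are known for identified sets of average effects [10]. Bonhomme, Jochmans and Weidner [11] remove bias to any fixed polynomial order when each incidental parameter has bounded dimension. For binary factor models, joint maximum likelihood is analyzed in [12], and identifiability under flexible latent distributions is studied through high-order expansions in [13]. Here the coefficient dimension grows, the supports are unknown, and the shared parameter has $mp$ entries. To our knowledge, neither bound on the floor was previously known.

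Our lower bound perturbs a mixing distribution, as in Chamberlain [8]. We make this quantitative using Gonchar's principle that multivalued functions resist very fast rational approximation [14]. Our upper bound evaluates multilinear forms on independent subsamples, as in [15]. Since different rows have different distributions, we replace the Taylor expansion by successive divisions along a Kadison–Singer partition of the rows [16, 17]. The dictionary is then selected by pairwise tests [18] built from truncated statistics [19].

Section 2 specifies the model and Section 3 states the results. Section 4 contains the proofs, and Section 5 notes what remains open.

## 2. PROBLEM FORMULATION

As in [1], we observe $Z_{ij}=\mathbf 1\{W_{ij}\le X^*_{ij}\}$, where the $W_{ij}$ are iid with known distribution function $F$. Throughout, we assume that **$F$ extends to a meromorphic function on $\mathbb C$ and that $f=F'>0$ on $\mathbb R$.** Gaussian and logistic laws, and their finite mixtures, qualify.

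Let $1\le k\le p\le n$ and $\rho=\sqrt{m/k}$. Fix constants $\kappa\in(0,1/10]$, $\alpha>0$ and $B\ge3\alpha$, and write $\|\cdot\|$ for the Euclidean norm. The set $\mathcal D$ of *incoherent* dictionaries consists of all $D\in\mathbb R^{m\times p}$ such that

$$\|Da\|_\infty\le\|a\|\quad\text{and}\quad\|Da\|\ge\kappa\rho\|a\|\qquad\text{whenever }\|a\|_0\le2k.\tag{2}$$

Let $\mathcal C$ be the class of matrices $X=DA$ such that $D\in\mathcal D$, $\max|X_{ij}|\le B$, and each column of $A$ has exactly $k$ nonzero entries, with magnitudes in $[\alpha,B]$. The coefficients are otherwise arbitrary. These matrices satisfy the amplitude conditions of [1].

Put $\mathcal U(D)=\{Da:\|a\|_0\le k\}$. For $X$ with columns $x_j$, define the fitting error and the minimax risk by

$$\mathcal L(D,X)=\frac1{mn}\sum_{j=1}^n\operatorname{dist}^2\big(x_j,\mathcal U(D)\big),\qquad\mathcal R=\inf_{\widehat D}\sup_{X^*\in\mathcal C}\mathbb E\,\mathcal L(\widehat D,X^*).$$

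The infimum is over all possibly randomized estimators with values in $\mathbb R^{m\times p}$. They need not be incoherent.

The letters $c,C$ denote positive constants that depend only on $F,\kappa,\alpha,B$ and may change from line to line. We write $L=\log(mn)$.

## 3. MAIN RESULT

**Theorem 3.1.** *In the setting of Section 2, there is a constant $C_0$ such that the following hold whenever*

$$m\ge C_0k^2\log(2mp).\tag{3}$$

*(a) For every $n$, $\ \mathcal R\ge e^{-Cm/k}$.*

*(b) If $k\ge2$ and $n\ge mpk$, then $\mathcal R\ge c\sqrt{pk/(mn)}$.*

*(c) For every $n$,*

$$\mathcal R\le C\left(\sqrt{\frac{pkL}{mn}}+\frac{pkL^2}{n}+e^{-cm/k}\right).$$

*(d) The first term in (c) can be dropped if $k=1$. It can also be dropped if $p=k$ and $\mathcal C$ is restricted to matrices whose $k$th singular value satisfies $\sigma_k^2\ge n$. Part (a) remains true for this restricted class when $n\ge Ck^2$.*

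The theorem tells us how many rows are needed to make full use of $n$ columns.

**Corollary 3.1.** *Under the assumptions of Theorem 3.1, $\mathcal R\le n^{-\gamma}$ with $\gamma>0$ requires $m\ge c\gamma k\log n$. Conversely, if also $m\ge Ck\log n$, $k\ge2$ and $n\ge mpkL^3$, then*

$$c\sqrt{pk/(mn)}\le\mathcal R\le C\sqrt{pkL/(mn)}.$$

The sufficient condition $m\gtrsim k\log(mn)$ in [1] gets its logarithm from discretization. The corollary shows that $k\log n$ rows are in fact necessary for any error that is polynomially small in $n$. Condition (3) allows highly overcomplete dictionaries, with $p\gg m$.

*Proof.* The first claim follows from (a). Under the further conditions, the last two terms in (c) are at most a constant times the first, and (b) applies. □

**Remark 3.1.** Some incoherence is needed to improve (1). If (2) is replaced by the condition $|D_{ij}|\le1$ of [1], the risk is at least $c(k/p)^2k/m$ for all $m\ge2k$ and all $n$. We prove this together with part (a).

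## 4. USEFUL LEMMATA AND PROOF OF THEOREM 3.1

We first fix notation. Scalar functions act on vectors entrywise, and $\odot$ is the entrywise product. For a set $J$ of rows, $y_J$ is $y$ with all other rows set to zero. We write $P_V$ for the orthogonal projector onto $V$, and $O(t)$ for a quantity of norm at most $Ct$. The likelihood of a column of bits with parameter $x$ is $\ell_x(z)$.

Put $K=k\log(2mp)$, so that (3) reads $\rho^2\ge C_0K$. The constant $C_0$ is chosen after all others.

We use three published results.

* **Two-constants theorem** [20]. Let a bounded domain $\Omega\subset\mathbb C$ contain a segment $\mathcal I$ and a compact set $\mathcal K$. There is $\gamma\in(0,1]$ such that $\sup_{\mathcal K}|\Phi|\le(\sup_{\mathcal I}|\Phi|)^\gamma(\sup_\Omega|\Phi|)^{1-\gamma}$ for every bounded holomorphic $\Phi$ on $\Omega$.
* **Matrix Chernoff bound** [21]. Suppose independent positive semidefinite $d\times d$ matrices have norm at most $\delta$ and their sum has mean $\mu\,\mathrm{Id}$. Then the least eigenvalue of the sum is below $\mu/2$ with probability at most $de^{-\mu/(8\delta)}$.
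* **Marcus–Spielman–Srivastava theorem** [16, Cor. 1.5]. If $\sum u_iu_i^\top=\mathrm{Id}$ and $\|u_i\|^2\le\delta$, the indices can be split in two so that each partial sum has norm at most $(1/\sqrt2+\sqrt\delta)^2$.

For $D\in\mathcal D$, every combination $y$ of at most $2k$ atoms satisfies

$$\|y\|_\infty\le\|y\|/(\kappa\rho).\tag{4}$$

Call a row set $J$ *good* for $D$ if $\|y_J\|^2\ge\|y\|^2/10$ for all such $y$.

Let $\mathcal M(D)$ be the compact set of vectors $Da\in[-B-1,B+1]^m$ for which $a$ has exactly $k$ nonzero entries, with magnitudes in $[\alpha,B]$. Each such vector has a unique support, and we call the span of the corresponding atoms *its subspace*. Points of $\mathcal M(D)$ with different supports are at least $\kappa\alpha\rho$ apart.

### 4.1. Lemmata

The first two lemmata give the floor and do not use (3). Let $\nu$ be the uniform distribution on $\mathcal I=[\alpha/2,\alpha]$.

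**Lemma 4.1.** *There is $\theta\in(1/4,1/2)$ with the following property. Let $M\ge2$, and let $Q_0,Q_1$ be polynomials of degree less than $M$ whose coefficients have total $\ell_1$ norm one. Then*

$$\Phi(s)=Q_0(F(s))+Q_1(F(s))\,F(\theta s)$$

*satisfies $\|\Phi\|_{L^2(\nu)}\ge e^{-CM}$.*

*Proof.* An injective meromorphic function on $\mathbb C$ is a Möbius map, and so has equal limits at $\pm\infty$. Hence $F$ is not injective. By the open mapping theorem, there are noncritical points $w_1\ne w_2$ at which $F$ takes the same finite value.

The meromorphic function $\theta\mapsto F(\theta w_1)-F(\theta w_2)$ has derivative $f(0)(w_1-w_2)\ne0$ at zero. We may therefore choose $\theta\in(1/4,1/2)$ with $F(\theta w_1)$ and $F(\theta w_2)$ finite and distinct.

On a small closed disc $\mathcal O$ around $F(w_1)$, let $\iota_1,\iota_2$ be the local inverses of $F$ through $w_1,w_2$. We can arrange that the functions $G_i(u)=F(\theta\iota_i(u))$ are bounded and that $|G_1-G_2|\ge c$ on $\mathcal O$. Let $\mathcal K=\iota_1(\mathcal O)\cup\iota_2(\mathcal O)$. Solving the two equations

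$$\Phi(\iota_i(u))=Q_0(u)+Q_1(u)G_i(u),\qquad i=1,2,$$

gives

$$\sup_{\mathcal K}|\Phi|\ge c\sup_{\mathcal O}(|Q_0|+|Q_1|)\ge e^{-CM}.$$

The last step uses Cauchy's estimates at the center of $\mathcal O$, followed by re-expansion at zero.

Choose a bounded domain $\Omega\supset\mathcal I\cup\mathcal K$ whose closure avoids the poles of $F(s)$ and $F(\theta s)$. Then $\sup_\Omega|\Phi|\le e^{CM}$, so the two-constants theorem gives $\sup_{\mathcal I}|\Phi|\ge e^{-CM}$. Cauchy's estimate also gives $\sup_{\mathcal I}|\Phi'|\le e^{CM}$. Thus $|\Phi|$ exceeds half its maximum over $\mathcal I$ on a subinterval of length $e^{-CM}$. □

It follows that a small change in one entry of an atom can be hidden exactly by changing the distribution of its coefficient.

**Lemma 4.2.** *Let $M\ge2$ and $\delta=e^{-CM}$, with $C$ large. There are probability densities $g_t\le3/2$ with respect to $\nu$, continuous in $t\in[0,\delta]$, with the following property. Draw $s$ from $g_t$. Given $s$, draw $M$ independent bits, $M-1$ with mean $F(s)$ and one with mean $F((\theta+t)s)$. Then the joint law of the bits does not depend on $t$.*

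*Proof.* Let $\varphi_t(s)\in\mathbb R^{2M}$ have entries $F(s)^i$ and $F(s)^iF((\theta+t)s)$ for $0\le i<M$. The law of the bits is a fixed linear function of $\int\varphi_tg_t\,d\nu$.

Put $\Sigma_t=\int\varphi_t\varphi_t^\top d\nu$. Lemma 4.1 and the bound $\|\Sigma_t-\Sigma_0\|\le CMt$ give $\|\Sigma_t^{-1}\|\le2\|\Sigma_0^{-1}\|\le e^{C'M}$ for $t\le\delta$. Define

$$g_t=1+\varphi_t^\top\Sigma_t^{-1}\int(\varphi_0-\varphi_t)\,d\nu.$$

Then $|g_t-1|\le CMe^{C'M}t\le1/2$ for small enough $\delta$, and $\int\varphi_tg_t\,d\nu=\int\varphi_0\,d\nu$. The constant entry of $\varphi_t$ shows that $g_t$ integrates to one. □

The remaining lemmata serve the upper bound, and assume (3).

**Lemma 4.3.** *(a) For any $D,D'\in\mathcal D$, the rows can be partitioned into five sets, each good for both.*

*(b) Suppose $U\in\mathbb R^{m\times k}$ has $U_J^\top U_J=\mathrm{Id}$ and rows of norm at most $C/\rho$. For any power of two $R\le c\rho^2$, the set $J$ can be partitioned into $R$ cells $b$ with*

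$$\frac1{2R}\mathrm{Id}\preceq U_b^\top U_b\preceq\frac2R\mathrm{Id}.$$

*Proof.* For (a), assign the rows independently and uniformly to five sets. By (4), an orthonormal basis for the span of at most $2k$ atoms has squared row norms at most $(\kappa\rho)^{-2}$. The matrix Chernoff bound makes the total failure probability at most $20kp^{2k}e^{-\kappa^2\rho^2/40}<1$.

For (b), halve repeatedly, as in [17]. Suppose a set at depth $j$ has Gram matrix $G\succeq2^{-j-1}\mathrm{Id}$. After multiplication by $G^{-1/2}$, its rows have squared norms at most $\delta_j=C2^j/\rho^2$. By [16], it splits into two sets whose Gram matrices lie between $\frac12(1-5\sqrt{\delta_j})G$ and $\frac12(1+5\sqrt{\delta_j})G$. Since $\sum_j5\sqrt{\delta_j}\le C\sqrt R/\rho\le1/2$, induction gives the claim. □

**Lemma 4.4.** *Let $D\in\mathcal D$ and $\|x\|_\infty\le B+1$, and compute likelihoods from a row set $J$.*

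*(a) There is $C_1\ge2$ such that, for every nonempty $\mathcal Y\subset\mathcal M(D)$,*

$$\mathbb E_x\sup_{y\in\mathcal Y}\sqrt{\ell_y/\ell_x}\le\exp\Big(C_1K-c\inf_{y\in\mathcal Y}\|(x-y)_J\|^2\Big).$$

*(b) There is $c_1\in(0,1/10]$ such that the following holds for all $\epsilon>0$. Suppose $J$ is good, $x^\circ\in\mathcal M(D)$, and $\|x-x^\circ\|\le c_1\epsilon\rho$. Then a maximum likelihood estimate over $\mathcal M(D)$ lies within $\epsilon\rho$ of $x^\circ$, except with probability $\exp(CK-c\epsilon^2\rho^2)$.*

*Proof.* By (2), $\mathcal Y$ contains a $1/m$-net in the sup norm with at most $e^{CK}$ points. Passing to the net changes log-likelihoods by at most $C$. Each net point $y$ has Hellinger affinity at most $e^{-c\|(x-y)_J\|^2}$ with $x$. This proves (a).

For (b), let $\mathcal Y=\{y\in\mathcal M(D):\|y-x^\circ\|>\epsilon\rho\}$. Its points satisfy $\|(y-x)_J\|\ge\epsilon\rho/5$. The failure probability is at most

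$$\mathbb E_x\sup_{\mathcal Y}(\ell_y/\ell_{x^\circ})^{1/4}\le\Big(\mathbb E_x\sup_{\mathcal Y}\sqrt{\ell_y/\ell_x}\Big)^{1/2}\Big(\mathbb E_x\frac{\ell_x}{\ell_{x^\circ}}\Big)^{1/4}.$$

Now apply (a) and the bound $\mathbb E_x(\ell_x/\ell_{x^\circ})\le e^{C\|x-x^\circ\|^2}$. □

The next lemma is the main step. It predicts a whole column from some of its bits, with exponentially small bias and bounded covariance.

**Lemma 4.5.** *There is a constant $\epsilon_0>0$ with the following property. Let $D\in\mathcal D$, let $x_0\in\mathcal M(D)$ have subspace $V$, let $J$ be good, and let $\phi$ be $F$ or the identity. There is a statistic $\Psi(z_J)\in\mathbb R^m$, with mean $\psi(x)=\mathbb E_x\Psi$, such that for all $\epsilon\le\epsilon_0$ and all $x,y\in[-B-2,B+2]^m$ within $\epsilon\rho$ of $x_0$:*

*(i) $\|\psi(x)-\phi(x)\|\le e^{-c\rho^2}$ if $x\in V$;*

*(ii) $\operatorname{Cov}_x\Psi\preceq C\,\mathrm{Id}$;*

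*(iii) $|\langle v,\psi(x)-\psi(y)\rangle|\le C\epsilon\|x-y\|$ for every unit vector $v\perp\phi'(x_0)\odot V$.*

*Proof.* **Cell statistics.** Choose a basis matrix $U$ of $V$ with $U_J^\top U_J=\mathrm{Id}$. Then $\|h\|\le\|Uh\|\le\sqrt{10}\|h\|$, and by (4) the rows $w_i$ of $\rho U$ have norm at most $C$. Apply Lemma 4.3(b) with $R\in(\epsilon_0^2\rho^2/2,\epsilon_0^2\rho^2]$, and set

$$u_b=\frac R\rho U_b^\top(z-F(x_0)),\qquad\bar u_b(x)=\mathbb E_xu_b.$$

The $u_b$ are independent. The Gram bounds and Cauchy–Schwarz give

$$\operatorname{Cov}u_b\preceq\frac R{2\rho^2}\mathrm{Id},\qquad\frac1R\sum_b\|\bar u_b(x)-\bar u_b(y)\|\le\frac{C\|x-y\|}\rho.\tag{5}$$

The Taylor coefficients $F_{i,q}$ of $F$ at $x_{0,i}$ satisfy $|F_{i,q}|\le C^{q+1}$. For $x=x_0+\rho Uh$ with $h$ small, we have $\bar u_b(x)=N_b(h)h$, where

$$N_b(h)=R\,U_b^\top\operatorname{diag}\Big(\sum_{q\ge0}F_{i,q+1}\langle w_i,h\rangle^q\Big)U_b,\qquad N_b(0)\succeq c\,\mathrm{Id}.$$

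**Division.** Consider power series $g(h)=\sum_qG_q[h,\dots,h]$, with symmetric tensors $G_q$ and values in a Euclidean space. Give them the complete norm

$$|g|=\sum_qr^q\|G_q\|_{\rm HS},$$

where HS denotes the Hilbert–Schmidt norm and $r$ is a small constant. If $\|h\|\le r$, then $\|g(h)\|\le|g|$. Symmetrization does not increase HS norms, so unsymmetrized tensors may be used for upper bounds.

Freeing the last argument of each $G_q$ gives $g(h)=g(0)+g^\flat(h)h$, where $g^\flat$ is matrix valued and $|g^\flat|\le|g|/r$.

Right multiplication of a matrix-valued series by the degree-$q$ part of $N_b$ has three steps. The first and last multiply by $\sqrt RU_b^\top$ and $\sqrt RU_b$, which have operator norm at most $\sqrt2$. The middle step multiplies column $i$ by $F_{i,q+1}\langle w_i,h\rangle^q$. This raises degrees by $q$ and multiplies HS norms by at most $C^{q+1}$. The whole operation therefore has norm at most $C(Cr)^q$.

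Summing over $q\ge1$, right multiplication by $N_b-N_b(0)$ has norm at most $Cr$. For small $r$, a Neumann series shows that right multiplication by $N_b$ has an inverse of norm at most $C$. Applying this inverse to $g^\flat$ yields

$$g(h)=g(0)+\tilde g(h)\,\bar u_b(x_0+\rho Uh),\qquad|\tilde g|\le\Lambda|g|.\tag{6}$$

Here $\tilde g$ is linear in $g$. The constants $r$ and $\Lambda$ do not depend on $\epsilon_0$ or on any dimension.

**Construction.** For a unit vector $v$, take $g(h)=\langle v,\phi(x_0+\rho Uh)-\phi(x_0)\rangle$. For any $a\in\mathbb R^m$ and $q\ge1$,

$$\Big\|\sum_ia_iw_i^{\otimes q}\Big\|_{\rm HS}\le\|\rho U\|_{\rm op}\,\|a\|\max_i\|w_i\|^{q-1}.$$

Hence $|g|\le C\rho$ for small $r$. Given an ordering $\pi$ of the cells, apply (6) with the first cell, then to the quotient with the second cell, and so on. This gives

$$g(h)=\sum_{q=1}^{R-1}T_q^\pi[\bar u_{\pi(1)},\dots,\bar u_{\pi(q)}]+g_R^\pi(h)[\bar u_{\pi(1)},\dots,\bar u_{\pi(R)}],\tag{7}$$

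with constant tensors satisfying $\|T_q^\pi\|_{\rm HS}\le C\rho\Lambda^q$, and with $|g_R^\pi|\le C\rho\Lambda^R$. The tensors are linear in $v$, so we may define $\Psi$ by

$$\langle v,\Psi\rangle=\langle v,\phi(x_0)\rangle+\frac1{R!}\sum_\pi\sum_{q=1}^{R-1}T_q^\pi[u_{\pi(1)},\dots,u_{\pi(q)}].$$

By independence, taking the mean replaces each $u_b$ by $\bar u_b$.

**Proof of (i).** If $x\in V$, then $\|h\|\le\epsilon_0$ and every $\|\bar u_b\|\le C\epsilon_0$. For small $\epsilon_0$, the remainder in (7) is at most $C\rho(C\Lambda\epsilon_0)^R\le C\rho2^{-R}\le e^{-c\rho^2}$.

**Proof of (ii).** For independent random vectors $\xi_l$,

$$\mathbb E\,T[\xi_1,\dots,\xi_q]^2\le\|T\|_{\rm HS}^2\prod_l\|\mathbb E\xi_l\xi_l^\top\|_{\rm op}.$$

Also, for nonnegative numbers $\beta_b$ with average $\bar\beta$, Maclaurin's inequality gives

$$\frac1{R!}\sum_{\pi:\ b\in\pi([q])}\ \prod_{b'\in\pi([q])\setminus\{b\}}\beta_{b'}\le\frac qR(2\bar\beta)^{q-1}.\tag{8}$$

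Take $\beta_b=\|\bar u_b(x)\|+\sqrt R/\rho$, so that $\bar\beta\le C\epsilon_0$ by (5). By Minkowski's inequality, resampling one cell changes $\langle v,\Psi\rangle$ in $L^2$ by at most

$$C\rho\sum_{q\ge1}\Lambda^q\,\frac qR\,(C\epsilon_0)^{q-1}\,\frac{\sqrt R}\rho\le\frac C{\sqrt R}.$$

The Efron–Stein inequality over the $R$ cells gives (ii).

**Proof of (iii).** For these $v$, the series $g$ has no linear term, so $T_1^\pi=0$. Replace $\bar u_b(x)$ by $\bar u_b(y)$ one cell at a time. Use (8) with $\beta_b=\max\{\|\bar u_b(x)\|,\|\bar u_b(y)\|\}$, whose average is at most $C\epsilon$. By (5), the total change is at most

$$C\rho\sum_{q\ge2}\Lambda^qq(C\epsilon)^{q-1}\,\frac{\|x-y\|}\rho\le C\epsilon\|x-y\|.\qquad□$$

Our last lemma turns these predictions into a test between two dictionaries. For small constants $c,c_2$, put

$$H=C_1K+\min\{\log n,\,c_2\rho^2\},\qquad\eta=1/n+e^{-c\rho^2}.$$

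**Lemma 4.6.** *Let $D,D'\in\mathcal D$ have nonempty $\mathcal M(D)$ and $\mathcal M(D')$, and let $0<\lambda\le c_3/H$ for a small constant $c_3$. There is a randomized score $\mathsf S(z)$ with the following properties.*

*(a) If $x\in\mathcal M(D)$, then $\mathbb E_xe^{\mathsf S}\le e^{C\eta}$.*

*(b) Let $x\in\mathcal M(D')$ have subspace $V'$, and let a nearest point $x^\circ\in\mathcal M(D)$ have subspace $V$. Put $\mathbf e=P_V^\perp x$ and $\omega=\|P_V^\perp P_{V'}\|_F^2\le k$. Then*

$$\mathbb E_xe^{-\mathsf S}\le\exp\big(-c\lambda\|\mathbf e\|^2+C\lambda^2\omega+C\eta\big).$$

*Proof.* **The score.** Label the five sets of Lemma 4.3(a) as $J_1,\dots,J_5$ in uniformly random order, and put $I=J_4\cup J_5$.

From $J_1$, compute maximum likelihood estimates $x_0\in\mathcal M(D)$ and $x_0'\in\mathcal M(D')$, with subspaces $V_0$ and $V_0'$. Apply Lemma 4.5 to obtain $\Psi$ from $(x_0,J_2,\phi=F)$, and $\Psi'$ from $(x_0',J_3,\phi=\mathrm{id})$.

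Let $\Pi$ be the orthogonal projector onto the vectors that are supported on $I$ and orthogonal to $f(x_0)\odot V_0$. Let $\Gamma$ be diagonal, with $\Gamma_{ii}$ the divided difference of $F$ at $x_{0,i}$ and $x_{0,i}'$. Define

$$v=\Pi\,\Gamma P_{V_0}^\perp P_{V_0'}\Psi',\qquad T=\langle v,\Pi(z-\Psi)\rangle.$$

Given the labels and $z_{J_1}$, the two factors of $T$ are independent.

Write $[t]$ for $t$ clipped to $[-1,1]$, and note that $e^{[t]}\le1+t+t^2$ for all real $t$. Set $\mathsf S=\max\{\mathsf S_0,\mathsf S_1\}$, where

$$\mathsf S_0=[\lambda T]-\min\{1,C_2\lambda^2\|v\|^2\},\qquad\mathsf S_1=\frac12\log\frac{\max_{y\in\mathcal M(D')}\ell_y(z)}{\max_{y\in\mathcal M(D)}\ell_y(z)}-H.$$

Below, $\epsilon<\min\{\epsilon_0/2,\kappa\alpha\}$ is a small constant. The constants that multiply $\epsilon$ do not depend on it.

**Proof of (a).** By Lemma 4.4(b), except with probability $\eta$ we have $\|x_0-x\|\le\epsilon\rho$, and hence $x\in V_0$. On this event, condition on the labels, $z_{J_1}$ and $z_{J_3}$. Lemma 4.5 gives $|\mathbb ET|\le\eta\|v\|$ and $\mathbb ET^2\le C\|v\|^2$. For large $C_2$ it follows that

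$$\mathbb Ee^{[\lambda T]}\le\min\{e,\ 1+\eta^2+C_2\lambda^2\|v\|^2\}.$$

Since $\mathsf S_0\le1$ always, we obtain $\mathbb E_xe^{\mathsf S_0}\le1+C\eta$. Lemma 4.4(a) gives $\mathbb E_xe^{\mathsf S_1}\le e^{C_1K-H}\le\eta$. Adding these bounds proves (a).

**Proof of (b) for distant $x$.** Put $d=\|x-x^\circ\|\ge\|\mathbf e\|$. Lemma 4.4(a) gives $\mathbb E_xe^{-\mathsf S_1}\le e^{2H-cd^2}$. This suffices if $d^2\ge C_3H$, for a large constant $C_3$.

**Proof of (b) for nearby $x$.** Suppose $d^2<C_3H$. Taking $c_2$ small and $C_0$ large ensures $d\le c_1\epsilon\rho$. By Lemma 4.4(b), for each labeling, the event

$$\mathcal G=\{\|x_0-x^\circ\|\le\epsilon\rho,\ \|x_0'-x\|\le\epsilon\rho\}$$

fails with probability at most $e^{-c\rho^2}\le1/2$. On $\mathcal G$ we have $V_0=V$ and $V_0'=V'$. For now, condition on the labels and $z_{J_1}$, and assume $\mathcal G$.

Put $\bar x=P_Vx$ and $w=\Pi(F(x)-F(\bar x))$. Both $x$ and $\bar x$ lie within $2\epsilon\rho$ of $x_0$. By (4), $\|\bar x-x_0\|_\infty$ and $\|x-x_0'\|_\infty$ are at most $C\epsilon$. Thus $\Gamma_{ii}$ is within $C\epsilon$ of the divided difference of $F$ at $\bar x_i$ and $x_i$. Lemma 4.5(i), applied to $\Psi'$, now gives

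$$\mathbb Ev=\Pi\Gamma\mathbf e+O(\eta)=w+O(\epsilon\|\mathbf e\|+\eta).$$

For $\Psi$, apply (i) at $\bar x$ and (iii) to the pair $x,\bar x$. This gives

$$\mathbb E\,\Pi(z-\Psi)=w+O(\epsilon\|\mathbf e\|+\eta).$$

Consequently $\mathbb ET\ge\frac12\|w\|^2-C\epsilon^2\|\mathbf e\|^2-C\eta^2$.

We next bound $\|w\|$ from below. By the definition of $\Pi$ and the goodness of $I$,

$$w=\big(F(x)-F(\bar x)-f(x_0)\odot y\big)_I$$

for some $y\in V$ with $\|y\|\le C\|\mathbf e\|$. By (4), $\|y\|_\infty\le C\epsilon$, so $F(\bar x)+f(x_0)\odot y=F(\bar x+y)+O(\epsilon\|\mathbf e\|)$. Put $d_I=\min_{u\in V}\|(x-u)_I\|$. Since $f$ is bounded below on compact intervals, $\|w\|\ge cd_I-C\epsilon\|\mathbf e\|$. Hence

$$\mathbb ET\ge cd_I^2-C\epsilon^2\|\mathbf e\|^2-C\eta^2.\tag{9}$$

Both factors of $T$ have mean $O(\|\mathbf e\|+\eta)$ and covariance at most $C\,\mathrm{Id}$. Moreover $\operatorname{tr}\operatorname{Cov}v\le C\omega$. Therefore

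$$\mathbb ET^2+\mathbb E\|v\|^2\le C\big(\|\mathbf e\|^4+\|\mathbf e\|^2+\omega+\eta^2\big).\tag{10}$$

It remains to average over the labels. Let $d_*$ be the largest of the ten possible values of $d_I$. Fix one labeling, and for $l=2,\dots,5$ let $y_l\in V$ best approximate $x$ on $J_1\cup J_l$. Then $\|(y_l-y_2)_{J_1}\|\le2d_*$, so $\|y_l-y_2\|\le2\sqrt{10}d_*$. It follows that $\|\mathbf e\|\le\|x-y_2\|\le30d_*$. For small $\epsilon$, (9) therefore yields

$$\mathbb E_x[T\mathbf 1_{\mathcal G}]\ge c\|\mathbf e\|^2-C\eta^2.$$

Finally, $e^{-\mathsf S_0}$ is bounded both by $e^2$ and by $1-\lambda T+\lambda^2T^2+C\lambda^2\|v\|^2$. Use the first bound off $\mathcal G$, and the second bound with (10) on $\mathcal G$. Since $\lambda(1+\|\mathbf e\|^2)\le c_3(1+C_3)$, the first two terms of (10) are absorbed when $c_3$ is small. □

### 4.2. Proof of Main Result

**Part (a) and Remark 3.1.** Let $2\le M\le m/k$, and choose $k$ disjoint groups of $M$ rows. Draw $t_1,\dots,t_k$ independently and uniformly from the interval $[0,\delta]$ of Lemma 4.2. For $l\le k$, let atom $l$ equal $1/2$ on the first $M-1$ rows of group $l$, equal $(\theta+t_l)/2$ on its last row, and vanish elsewhere. Given $t$, draw $s_{lj}$ independently from $g_{t_l}$. Put $A_{lj}=2s_{lj}$ for $l\le k$, and $A_{lj}=0$ otherwise.

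By Lemma 4.2, **the whole data matrix $Z$ is independent of $t$**, for every $n$.

Fix a column $j$. The other columns of $Z$ carry no information about $(t,s_{\cdot j})$, and each bit pattern in a group has probability at least $e^{-CM}$. By Bayes' formula, the conditional density of $(t,s_{\cdot j})$ given $Z$ is at most $e^{CMk}$.

Consider the $2k$ entries $s_{lj}$ and $(\theta+t_l)s_{lj}$ of $x_j$. The change of variables to these entries has Jacobian $\prod_ls_{lj}\ge(\alpha/2)^k$. Their conditional density is thus also at most $e^{CMk}$, and it is supported in a ball of radius $\alpha\sqrt{2k}$.

The projection of $\mathcal U(\widehat D)$ onto these coordinates lies in at most $(ep/k)^k$ subspaces of dimension $k$. The part of the ball within $\varepsilon\sqrt k$ of one such subspace lies in a product of two $k$-dimensional balls, and has volume at most $(C\varepsilon)^k$. Hence

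$$\Pr\big(\operatorname{dist}(x_j,\mathcal U(\widehat D))\le\varepsilon\sqrt k\big)\le(e^{CM}\varepsilon p/k)^k\le1/4\tag{11}$$

for $\varepsilon=e^{-CM}k/(4p)$. Every estimator therefore has

$$\mathbb E\,\mathcal L(\widehat D,X^*)\ge\frac km\Big(\frac kp\Big)^2e^{-CM}.\tag{12}$$

Taking $M=2$, with the unused atoms equal to zero, proves Remark 3.1.

For (a), take $M=\lfloor m/k\rfloor$. By (3), the bound (12) is at least $e^{-Cm/k}$. We must choose the unused atoms so that (2) holds. Give them independent uniform entries $\pm1/(2\sqrt k)$. Any $2k$ entries of a row then have squared sum at most one, which is the first inequality in (2).

By Hoeffding's inequality, some choice of the signs makes all off-diagonal Gram entries at most $Ck^{-1}\sqrt{m\log(2p)}$ in magnitude, simultaneously for all $t$. The diagonal entries are at least $m/(5k)$. Gershgorin's theorem and (3) give the second inequality in (2).

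**Part (b).** Build the atoms in independent blocks of $k$. For each block draw independent uniform sign vectors $\beta,\xi_1,\dots,\xi_k\in\{\pm1\}^m$, and set

$$d_l=\frac15\Big(\frac\beta k+\frac{\xi_l-\bar\xi}{\sqrt k}\Big),\qquad\bar\xi=\frac1k\sum_l\xi_l.$$

Keep the first $p$ atoms. The entries are at most $3/(5\sqrt k)$ in magnitude, and the rows are independent with covariance $\mathrm{Id}/(25k)$. As above, (2) holds with probability at least $0.9$.

In each complete block, put $\zeta_l=(\xi_{2l-1}-\xi_{2l})/2$ for $l\le k'=\lfloor k/2\rfloor$. Altogether there are $N\ge p/6$ such vectors, and they are independent. Divide the columns evenly among the complete blocks. For each column, draw a uniform sign $\sigma$ and a uniform $l\le k'$, and set

$$x_j=\frac{2\alpha}5\beta+\sigma\tau\zeta_l,\qquad\tau^2=c_0\sqrt{\frac{pk}{mn}}.$$

Since $n\ge mpk$, we have $m\tau^2\le c_0$. The coefficients of $x_j$ equal $2\alpha$ or $2\alpha\pm\frac52\sqrt k\tau$. The amplitude conditions thus hold for small $c_0$.

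Let $\mathbb P$ be the joint law of the $\beta$'s, the $\zeta$'s and $Z$. Let $\mathbb Q$ be the same law with $\tau=0$. For one column, put $\pi_i=F(2\alpha\beta_i/5)$ and $\Delta_i(u)=F(2\alpha\beta_i/5+u)-\pi_i$. With $(\sigma',l')$ an independent copy of $(\sigma,l)$, the chi-square divergence for this column, given the atoms, satisfies

$$1+\mathbb E\chi^2=\mathbb E\prod_i\left(1+\frac{\Delta_i(\sigma\tau\zeta_{l,i})\,\Delta_i(\sigma'\tau\zeta_{l',i})}{\pi_i(1-\pi_i)}\right).$$

Average first over the $\zeta$'s, which are symmetric and independent across rows. The $i$th factor becomes $1+\sigma\sigma'\mathbf 1_{\{l=l'\}}\gamma_i+O(\tau^4)$, where $0\le\gamma_i\le C\tau^2$ depends only on $\beta_i$ and $\tau$. Thus

$$1+\mathbb E\chi^2\le e^{Cm\tau^4}\Big(1+\frac{\cosh(Cm\tau^2)-1}{k'}\Big)\le1+\frac{Cm^2\tau^4}k.$$

Summing over columns gives $\mathrm{KL}(\mathbb P\|\mathbb Q)\le Cc_0^2mp$.

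Say that $\widehat D$ *captures* a vector $\zeta$ if $\zeta$ is within $\sqrt{m/8}$ of the span of its block's $\beta$ and some $k$ atoms of $\widehat D$. Under $\mathbb Q$, the $\zeta$'s are independent of $\widehat D$ and the $\beta$'s. Capture requires either $\|\zeta\|^2<m/4$ or a projection of squared norm at least $m/8$ onto one of these spans. Hoeffding's inequality and a $1/2$-net bound its conditional probability by

$$e^{-m/8}+p^k5^{k+1}e^{-m/64}\le e^{-cm}.$$

Let $E$ be the event that at least $N/2$ vectors are captured. Then $\mathbb Q(E)\le2^Ne^{-cmN/2}\le e^{-c'mp}$. For small $c_0$, the data processing inequality gives

$$\mathbb P(E)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2}{c'mp}\le0.1.$$

By a Chernoff bound, every $\zeta$ is used in at least $n/(4N)$ columns, with probability at least $0.9$. A column whose $\zeta$ is not captured has squared distance at least $\tau^2m/8$ from $\mathcal U(\widehat D)$. Hence, with probability at least $0.7$, we have both $X^*\in\mathcal C$ and $\mathcal L\ge\tau^2/64$. This proves (b).

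**Part (c).** Take a net $\mathcal N\subset\mathcal D$ of entrywise accuracy $1/(kB(mn)^2)$, with $\log|\mathcal N|\le CmpL$. Discard its elements with empty $\mathcal M(D)$. Replacing $D^*$ by a nearest net point changes each entry of $X^*$ by at most $(mn)^{-2}$. This changes the law of $Z$ in total variation, and the loss, by at most $C/(mn)$. Since the loss is bounded, we may assume that $D^*\in\mathcal N$ and that every $x_j\in\mathcal M(D^*)$.

Let $\mathsf S(D,D')$ be the sum over columns of the scores of Lemma 4.6, with independent randomization. Our estimator is

$$\widehat D\in\arg\min_{D\in\mathcal N}\ \max_{D'\in\mathcal N}\mathsf S(D,D').$$

For the pair $(D,D^*)$, write $\mathcal E(D)=\sum_j\|\mathbf e_j\|^2$ and $\Omega(D)=\sum_j\omega_j$. Then $\mathcal E(D)\ge mn\,\mathcal L(D,X^*)$ and $\Omega(D)\le nk$. Put $\Delta=mpL/n+e^{-c\rho^2}$.

By Markov's inequality and a union bound, with probability at least $1-2/n$, all $D,D'\in\mathcal N$ satisfy

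$$\mathsf S(D^*,D')\le Cn\Delta,\qquad\mathsf S(D,D^*)\ge c\lambda\mathcal E(D)-C\lambda^2\Omega(D)-Cn\Delta.$$

On this event, the definition of $\widehat D$ gives

$$\mathcal E(\widehat D)\le C\lambda\,\Omega(\widehat D)+Cn\Delta/\lambda.\tag{13}$$

Choose $\lambda=\min\{\sqrt{\Delta/k},\,c_3/H\}$. Then

$$\mathcal L(\widehat D,X^*)\le\frac Cm\big(\sqrt{k\Delta}+H\Delta\big).$$

Since $H\le C\min\{kL,\rho^2\}$, this is the required bound. The exceptional event contributes at most $C/n$ to the risk.

**Part (d).** If $k=1$, then $\omega_j=\|\mathbf e_j\|^2/\|x_j\|^2$ and $\|x_j\|\ge\kappa\alpha\rho\ge1$. If $p=k$, all the $\omega_j$ have a common value $\omega$. In the restricted class we then have $\mathcal E(D)\ge\sigma_k^2\omega\ge n\omega/2$, where the factor $1/2$ allows for discretization. In both cases $\Omega(D)\le2\mathcal E(D)$. Taking $\lambda=c/H$ in (13) gives $\mathcal E(\widehat D)\le CnH\Delta$, as required.

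For the last claim, let $S=(s_{lj})$ be the $k\times n$ matrix in part (a). Given $t$, its entries are independent and bounded, with variances at least $c$. Thus $\mathbb E[SS^\top/n]\succeq c\,\mathrm{Id}$, and the mean squared Frobenius deviation of $SS^\top/n$ is at most $Ck^2/n$. For $n\ge Ck^2$, Chebyshev's inequality and (3) show that, with probability at least $3/4$,

$$\sigma_k(X^*)^2\ge(M-1)\lambda_{\min}(SS^\top)\ge n.$$

Intersecting this event with the complement of the event in (11) preserves (12). □

## 5. CONCLUSIONS

Under the assumptions of Theorem 3.1, the subspaces can be fitted exponentially more accurately than the matrix can be estimated, once $n$ is large. The improvement stops at $e^{-\Theta(m/k)}$, because different dictionaries can then produce exactly the same distribution of bits.

Several questions remain. We have not matched the two constants in the exponent. Our upper bound needs $m\gtrsim k^2\log(mp)$, so the threshold $k\log n$ is the binding condition only when $\log n\gtrsim k\log(mp)$. We do not know the floor for smaller $m$, or when nonzero coefficients may be arbitrarily small. Finally, our estimator, like that of [1], uses exhaustive search, and we make no claim about efficient computation.
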